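\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Limits of Fixed Weight Selection for the Primal-Dual Method of Multipliers over Graphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Kleijn and Heusdens showed that edge weights generated by a Kalman-type recursion make the primal-dual method of multipliers (PDMM) solve quadratic problems over trees in finitely many iterations. We study how far such tuning can go over graphs with cycles. We consider synchronous PDMM with fixed weights, strictly convex quadratic costs, and constraints that are linearly independent at each node. First, for every problem with scalar constraints over a ring of odd length, the periodic Kalman weights are globally optimal. Second, over every non-bipartite graph and for every condition number $\kappa$, there is a problem for which no weights beat the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of a single scalar parameter. The same holds over every graph of girth $g$ once $\sqrt\kappa\ge 52g$, and then also for ADMM with its corresponding rate. Third, finite-time convergence can be achieved for all problems exactly when the graph is a tree, and for a set of problems of positive measure exactly when it is bipartite.
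\end{abstract}

\section{Introduction}

Every iteration of a distributed optimization method costs a round of communication, so the choice of its parameters matters. Splitting methods allow a separate weighting matrix on each edge of the network. It is natural to ask how much can be gained from this freedom when the problem is known in advance.

For the alternating direction method of multipliers (ADMM), parameter selection for quadratic problems is studied in \cite{Ghadimi,Teixeira,Franca}. Giselsson and Boyd \cite{GB} proved that Peaceman--Rachford splitting with a suitable scalar parameter has the rate
\begin{equation}
t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\label{eq:t}
\end{equation}
for condition number $\kappa$. They also showed how to choose a metric that minimizes this upper bound. The lower bounds in \cite{GB,Nishihara} are for a scalar parameter in a given metric, and they do not survive a change of metric. For instance, the hard problem of \cite{GB} is diagonal, and a diagonal metric reduces its condition number to one.

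The primal-dual method of multipliers (PDMM) \cite{ZH} is a Peaceman--Rachford method over a graph, and its half-averaged form is ADMM \cite{Sherson}. Zhang, Kleijn and Heusdens \cite{ZKH} found that over a tree, edge weights reduce the rate for quadratic problems to zero. Their weights are computed from the leaves to the root, and over a chain they are the error covariances of a Kalman filter. Sinha and de Sturler \cite{Sinha} recently used these weights to design communication trees. They also gave lower bounds for all edge penalties, which count hops and therefore do not restrict the asymptotic rate.

In this work, we prove lower bounds on the rate that hold for all fixed weights, even if these are chosen with full knowledge of the problem. Throughout, the updates are synchronous, the costs are strictly convex and quadratic, and the constraints at each node are linearly independent.

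We first close the chain of \cite{ZKH} into a ring with scalar constraints. If its length is odd, we find the best rate for every individual problem: it is attained by a periodic solution of the Kalman recursion (Theorem~\ref{thm:ring}). No other fixed linear scheme whose state is one scalar message per directed edge is faster (Proposition~\ref{prop:linear}).

We then turn to general graphs. The worst-case rate of optimally weighted PDMM is exactly $t$ if the graph has an odd cycle, or if it has a cycle of length at most $\sqrt\kappa/52$ (Theorem~\ref{thm:minimax}). Thus one extra edge can remove the whole gain obtained over a tree. For the remaining bipartite cases we obtain only a weaker lower bound. Finally, we show that finite-time convergence extends to an open set of problems over every bipartite graph, and to almost no problem over any other graph (Theorem~\ref{thm:finite}).

Our work is related to, but different from, the analysis of particular schemes over loops. Weiss \cite{Weiss} determined the rate of belief propagation over a single loop. Nier \cite{Nier} studied the role of cycles in the finite termination of domain decomposition with exact transmission conditions. Here we minimize the spectral radius itself over all weights, which is a nonconvex problem. The proofs borrow ideas from robust control \cite{Rantzer,KT} and the nilpotent-Jacobian method of matrix theory \cite{Drew}.

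Section~\ref{sec:pre} defines the problem, and Section~\ref{sec:pdmm} describes how the weights enter PDMM. Section~\ref{sec:ring} treats rings, Section~\ref{sec:minimax} the worst-case rate, and Section~\ref{sec:finite} finite-time convergence. Section~\ref{sec:concl} concludes. The longer auxiliary proofs are in the appendices.

\section{Problem Definition}\label{sec:pre}

\subsection{Notations}

Let $G=(\mathcal V,\mathcal E)$ be a finite connected simple graph with at least one edge, and let $\mathcal N_i$ be the set of neighbours of node $i$. An edge $(i,j)$ has two \emph{half-edges}, $i|j$ at node $i$ and $j|i$ at node $j$. The girth of $G$ is the length of a shortest cycle. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf 1$ for an all-ones vector. The notation $M\succ0$ means that $M$ is symmetric positive definite.

\subsection{Decomposable quadratic optimization}

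As in \cite{ZKH}, we consider
\begin{equation}
\begin{aligned}
\min_x\ &\sum_{i\in\mathcal V}\Big(f_i(x_i)=\tfrac12x_i^T\Sigma_ix_i-a_i^Tx_i\Big)\\
\text{s.t. }&A_{i|j}x_i+A_{j|i}x_j=c_{ij}\quad (i,j)\in\mathcal E,
\end{aligned}\label{eq:problem}
\end{equation}
where $c_{ij}\in\mathbb R^{n_{ij}}$ and $n_{ij}\ge1$. The constraints are called \emph{scalar} if all $n_{ij}=1$. Let $N=\sum_{(i,j)\in\mathcal E}n_{ij}$, and let $A_i$ be the vertical stack of the $A_{i|j}$, $j\in\mathcal N_i$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
For every node $i$, $\Sigma_i\succ0$ and $A_i$ has full row rank.
\end{assumption}

The problem then has a unique solution $x^\star$. Note that the assumption excludes consensus constraints $x_i=x_j$ at nodes of degree two or more. We define
\begin{equation}
H_i=A_i\Sigma_i^{-1}A_i^T\succ0,\qquad H=\diag(H_i)_{i\in\mathcal V}.
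\end{equation}
The \emph{condition number} of the problem is $\lambda_{\max}(H)/\lambda_{\min}(H)$. For given $G$ and $\{n_{ij}\}$, let $\mathcal H$ be the open cone of all positive definite $2N\times2N$ matrices with this block structure. Each of them arises from a problem, for instance with $A_i=I$ and $\Sigma_i=H_i^{-1}$.

\section{Primal-Dual Method of Multipliers}\label{sec:pdmm}

\subsection{Message-passing framework}

Given weights $P_{ij}=P_{ji}\succ0$, synchronous PDMM reads \cite{ZKH}
\begin{align}
x_i^{k+1}&=\arg\min_{x_i}\Big[f_i(x_i)+\tfrac12\!\sum_{j\in\mathcal N_i}\!\|A_{i|j}x_i-m_{j\to i}^k\|^2_{P_{ij}^{-1}}\Big],\label{eq:x}\\
m_{i\to j}^{k+1}&=m_{j\to i}^k+c_{ij}-2A_{i|j}x_i^{k+1},\label{eq:m}
\end{align}
where $\|y\|_M^2=y^TMy$. In $\theta$-averaged PDMM, $0<\theta\le1$, the new message is $1-\theta$ times $m_{i\to j}^k$ plus $\theta$ times the right side of (\ref{eq:m}). The choice $\theta=1/2$ gives ADMM \cite{Sherson}.

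Let $m\in\mathbb R^{2N}$ hold $m_{j\to i}$ at position $i|j$. Let $\Pi$ be the permutation matrix that exchanges $i|j$ and $j|i$ for every edge. Let $P$ be block diagonal with $P_{ij}$ at both positions, so that $P\Pi=\Pi P$. We set
\begin{equation}
S=(P-H)(P+H)^{-1},\qquad T=T(H,P)=\Pi S,\label{eq:T}
\end{equation}
and $T_\theta=(1-\theta)I+\theta T$. The matrix $S$ has one diagonal block $S_i$ per node. We write $A=\diag(A_i)$ and $\Sigma=\diag(\Sigma_i)$.

\begin{lemma}\label{lem:error}
We have $\rho(T)<1$. The messages have a unique fixed point $m^\star$, and $e^k=m^k-m^\star$ satisfies
\[
e^{k+1}=T_\theta e^k,\qquad x^{k+1}-x^\star=\Sigma^{-1}A^T(P+H)^{-1}e^k .
\]
\end{lemma}

\begin{proof}
With $\delta=P^{-1}(m^k-Ax^{k+1})$, (\ref{eq:x}) says $\Sigma x^{k+1}-a=A^T\delta$. Hence $m^k=(P+H)\delta+A\Sigma^{-1}a$. It follows that $x^{k+1}$ and $m^{k+1}$ are affine in $m^k$, with the stated linear parts. The matrix $T$ is similar to $\Pi(I-\hat H)(I+\hat H)^{-1}$ with $\hat H=P^{-1/2}HP^{-1/2}\succ0$, whose norm is less than one. So the fixed point exists and is unique.

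At the fixed point, adding (\ref{eq:m}) for the two directions of an edge gives the constraint. Equation (\ref{eq:m}) then gives $\delta_{i|j}=\delta_{j|i}$. These are the KKT conditions of (\ref{eq:problem}).
\end{proof}

The map from $e^k$ to $x^{k+1}-x^\star$ is injective. Therefore $\limsup_k\|x^k-x^\star\|^{1/k}=\rho(T_\theta)$ for almost every initialization, and we call this number the \emph{rate}. Likewise, PDMM converges in finite time from every initialization if and only if $T$ is nilpotent.

\subsection{Effect of the weights}

The dependence of $T$ on $P$ becomes simple after a Cayley transform. Let $Z=(I+T)(I-T)^{-1}$, and let $Z_0$ be its value at $P=I$. Let $\Pi_\pm=(I\pm\Pi)/2$, and let $W=\diag(P_{ij})$ contain each weight once. We use \emph{edge coordinates} $(m_{j\to i}\pm m_{i\to j})/\sqrt2$, with the sums listed first.

\begin{lemma}\label{lem:cayley}
The matrix $Z$ is similar to $\Omega Z_0$, where $\Omega=\diag(W,W^{-1})$ in edge coordinates. In particular, $\det Z$ does not depend on $P$. Moreover,
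\begin{equation}
\det(I-T)=\frac{4^N\det W\,\det(\Pi_-+\Pi_+H)}{\det(P+H)}.\label{eq:det}
\end{equation}
\end{lemma}

\begin{proof}
Since $P$ commutes with $\Pi_\pm$, (\ref{eq:T}) gives
\begin{align*}
(I\pm T)(P+H)&=2(\Pi_\pm P+\Pi_\mp H)\\
&=2(\Pi_\pm P+\Pi_\mp)(\Pi_\pm+\Pi_\mp H).
\end{align*}
In edge coordinates, $\Pi_+P+\Pi_-=\diag(W,I)$ and $\Pi_-P+\Pi_+=\diag(I,W)$. This proves (\ref{eq:det}). It also shows that $Z=\diag(W,I)\,Z_0\diag(I,W^{-1})$.
\end{proof}

\section{Optimality of the Kalman Weights over a Ring}\label{sec:ring}

In this section $G$ is a ring with nodes $1,\dots,n$, where $n\ge3$ and indices are taken modulo $n$. The constraints are scalar. We order the half-edges of node $i$ as $(i|i-1,\ i|i+1)$ and write
\[
H_i=\begin{bmatrix}\alpha_i&\gamma_i\\ \gamma_i&\beta_i\end{bmatrix},\qquad p_i=P_{i,i+1}.
\]

\subsection{Parameter selection}

Over a chain, the rule of \cite{ZKH} is
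\[
p_i=A_{i|i+1}\big(\Sigma_i+p_{i-1}^{-1}A_{i|i-1}^TA_{i|i-1}\big)^{-1}A_{i|i+1}^T.
\]
By the Woodbury identity, it can be written as
\begin{equation}
p_i=\beta_i-\frac{\gamma_i^2}{\alpha_i+p_{i-1}}.\label{eq:riccati}
\end{equation}
The right side maps $[0,\infty)$ continuously into $[\beta_i-\gamma_i^2/\alpha_i,\beta_i]\subset(0,\infty)$. The composition of these maps around the ring therefore has a fixed point, and (\ref{eq:riccati}) has a positive periodic solution $p^\star$. We fix one, call it the \emph{Kalman weights}, and define
\begin{equation}
\phi_i=\frac{-\gamma_i}{\alpha_i+p^\star_{i-1}},\qquad \phi=\prod_{i=1}^n\phi_i .\label{eq:phi}
\end{equation}

To explain the name, consider a scalar state with transition coefficient $-\gamma_i/\alpha_i$ and process noise variance $\beta_i-\gamma_i^2/\alpha_i$, observed in noise of variance $\alpha_i$. Then (\ref{eq:riccati}) is the recursion for the prediction error variance of its Kalman filter, and $\phi_i$ is the closed-loop gain.

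\subsection{Convergence properties of PDMM}

Let $\tilde H$ belong to the problem in which $A_{1|2}$ is replaced by $-A_{1|2}$. This changes the signs of $\gamma_1$ and $\phi$, and leaves the Kalman weights unchanged.

\begin{theorem}\label{thm:ring}
For every problem with scalar constraints over a ring of length $n$,
\begin{equation}
\min_P\max\big\{\rho(T(H,P)),\,\rho(T(\tilde H,P))\big\}=|\phi|^{1/n},\label{eq:pair}
\end{equation}
and the Kalman weights attain the minimum. If $n$ is odd, the two spectral radii agree for every $P$, so that
\[
\min_P\rho(T(H,P))=|\phi|^{1/n}.
\]
\end{theorem}

The proof rests on an extremal property of polynomials.

\begin{lemma}\label{lem:poly}
Let $\chi$ and $\tilde\chi$ be real monic polynomials of degree $2n$ whose zeros lie in $|\lambda|<r<1$. Suppose that $\tilde\chi-\chi$ is a constant multiple of $\lambda^n$, and that
\begin{equation}
\frac{\tilde\chi(1)}{\chi(1)}=\Big(\frac{1+\phi}{1-\phi}\Big)^2\label{eq:ratio}
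\end{equation}
for some $\phi\in(-1,1)$. Then $|\phi|\le r^n$.
\end{lemma}

\begin{proof}
The argument is given in Appendix~\ref{app:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Let $\chi$ and $\tilde\chi$ be the characteristic polynomials of $T(H,P)$ and $T(\tilde H,P)$. We first evaluate them at the Kalman weights. Let $u_i$ and $v_i$ be the errors in $m_{i\to i+1}$ and $m_{i+1\to i}$. Node $i$ maps $(u_{i-1},v_i)$ to the new pair $(v_{i-1},u_i)$ by
\[
S_i=\frac{2}{d_i}\begin{bmatrix}p_{i-1}(p_i+\beta_i)&-p_{i-1}\gamma_i\\-p_i\gamma_i&p_i(p_{i-1}+\alpha_i)\end{bmatrix}-I,
\]
where $d_i=(p_{i-1}+\alpha_i)(p_i+\beta_i)-\gamma_i^2$. Under (\ref{eq:riccati}) we have $d_i=2p_i^\star(p_{i-1}^\star+\alpha_i)$, and hence
\[
S_i=\begin{bmatrix}*&\phi_i\,p^\star_{i-1}/p^\star_i\\ \phi_i&0\end{bmatrix}.
\]
So $T$ is block triangular in $(u,v)$. Its diagonal blocks are weighted cyclic shifts, each with weight product $\phi$. Thus $\chi=(\lambda^n-\phi)^2$ and $\tilde\chi=(\lambda^n+\phi)^2$. Both rates equal $|\phi|^{1/n}$, and $|\phi|<1$ by Lemma~\ref{lem:error}.

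Now let $P$ be arbitrary. Since $\det(P+H)=\det(P+\tilde H)$, (\ref{eq:det}) shows that $\tilde\chi(1)/\chi(1)$ does not depend on $P$. Its value at the Kalman weights gives (\ref{eq:ratio}).

Next, $\chi(\lambda)=(-1)^n\det(\lambda\Pi-S)$. Arrange the $2n$ half-edges in their cyclic order. The off-diagonal entries of $\lambda\Pi-S$ join only cyclic neighbours, and they alternate between $\lambda$ and entries of $-S$. Two kinds of permutations contribute to the determinant.
\begin{itemize}
\item Products of disjoint transpositions of neighbours, including the identity. Their terms are even in $\lambda$.
\item The two rotations by one position. Their terms are constant multiples of $\lambda^n$, and contain exactly one off-diagonal entry of each $S_i$.
\end{itemize}
Passing to $\tilde H$ negates both off-diagonal entries of $S_1$. This preserves the terms of the first kind and negates those of the second. So $\tilde\chi-\chi$ is a constant multiple of $\lambda^n$. Lemma~\ref{lem:poly} applies to every $r<1$ that exceeds both spectral radii, which proves (\ref{eq:pair}). For odd $n$, the same expansion gives $\tilde\chi(\lambda)=\chi(-\lambda)$.
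\end{proof}

\begin{remark}\label{rem:four}
The last statement of the theorem fails for even rings. Let $n=4$, $H_1=H_2=I+\mathbf 1\mathbf 1^T$ and $H_3=H_4=H_1^{-1}$, so that $\phi\ne0$. With $P=I$ we get $S_1=S_2=-\frac14\mathbf 1\mathbf 1^T$ and $S_3=S_4=\frac14\mathbf 1\mathbf 1^T$. In the first iteration each node sends the same error to both neighbours. In the second, opposite nodes send opposite errors. These cancel in the third, so $T^3=0$.
\end{remark}

\subsection{Other linear message-passing schemes}

One might hope to do better with weights that depend on the direction of the edge, or with a different update altogether. Let $c_{ij}=0$, and consider any scheme
\begin{equation}
m^{k+1}=\Pi(Sm^k+Ba),\qquad x^{k+1}=Cm^k+Da,\label{eq:scheme}
\end{equation}
with $m^k\in\mathbb R^{2n}$. Here $S$, $B$, $C$ and $D$ are arbitrary real matrices with one diagonal block per node. They may depend on all the $\Sigma_i$ and $A_i$.

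\begin{proposition}\label{prop:linear}
Let $n$ be odd. If $\rho(\Pi S)<1$ and the estimates in (\ref{eq:scheme}) converge to $x^\star$ for every $a$, then their rate is $\rho(\Pi S)$, and $\rho(\Pi S)\ge|\phi|^{1/n}$, provided that $\phi\neq0$.
\end{proposition}

\begin{proof}
The argument is given in Appendix~\ref{app:linear}.
\end{proof}

If $\phi=0$, the Kalman weights already give rate zero.

\section{Worst-Case Rate over a General Graph}\label{sec:minimax}

For $\kappa>1$ we define
\[
\rho^\star_\theta(G,\kappa)=\sup_H\ \inf_P\ \rho\big(T_\theta(H,P)\big).
\]
The supremum runs over all problems on $G$, of any dimensions, with condition number at most $\kappa$. The weights are chosen after the problem. Over a tree, $\rho_1^\star=0$ by \cite{ZKH} (see Theorem~\ref{thm:finite}).

\subsection{A hard problem}

Fix a cycle of length $n$ in $G$, and let $t$ be given by (\ref{eq:t}). Mark one constraint row on each edge of the cycle. At each node of the cycle, let $H_i$ act on its two marked coordinates as
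\begin{equation}
\frac1{1-t^2}\begin{bmatrix}1+t^2&-2t\\-2t&1+t^2\end{bmatrix},\label{eq:hard}
\end{equation}
and let $H$ act as the identity on all other coordinates. We call this matrix $H^\circ$. The eigenvalues of (\ref{eq:hard}) are $\kappa^{\pm1/2}$, so its condition number is $\kappa$.

Over the ring with blocks (\ref{eq:hard}), the weights $p_i=1$ solve (\ref{eq:riccati}), and $\phi=t^n$. They give $S_i=\left[\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right]$. Hence $T=t\diag(V,V^T)$ in the coordinates $(u,v)$, where $V$ is the cyclic shift. Summing the geometric series for $(I-tV)^{-1}$ gives, in edge coordinates,
\begin{equation}
Z_0=\begin{bmatrix}K_+&K_-\\K_-&K_+\end{bmatrix},\label{eq:Z0}
\end{equation}
where
\[
K_+=\sum_{l=0}^{n-1}\frac{t^l+t^{n-l}}{1-t^n}V^l,\qquad
K_-=\sum_{l=1}^{n-1}\frac{t^l-t^{n-l}}{1-t^n}V^l.
\]
On the unmarked coordinates of $H^\circ$ we have $Z_0=I$. The next lemma does not depend on the parity of $n$.

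\begin{lemma}\label{lem:slow}
Consider the ring with blocks (\ref{eq:hard}), and suppose that $\sqrt\kappa\ge52n$. For every $P$, the matrix $T$ has an eigenvalue $\lambda$ with $|1-\lambda|\le1-t$.
\end{lemma}

\begin{proof}
The argument is given in Appendix~\ref{app:slow}.
\end{proof}

\subsection{The worst-case rate}

We call a rule for selecting $P$ \emph{sign-blind} if its output is unchanged when one matrix $A_{i|j}$ is replaced by $-A_{i|j}$. The rule of \cite{ZKH} has this property.

\begin{theorem}\label{thm:minimax}
Let $G$ contain a cycle and have girth $g$. Let $\kappa>1$ and $0<\theta\le1$. Then $\rho_\theta^\star(G,\kappa)\le1-\theta+\theta t$, and the following hold.
\begin{itemize}
\item[(a)] If $G$ is not bipartite, then $\rho_1^\star(G,\kappa)=t$.
\item[(b)] If $\sqrt\kappa\ge52g$, then $\rho^\star_\theta(G,\kappa)=1-\theta+\theta t$.
\item[(c)] If $G$ is bipartite, then $\rho_1^\star(G,\kappa)\ge t^{g/2}$.
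\item[(d)] For $\theta=1$, every sign-blind rule has rate at least $t$ on some problem over $G$ with condition number $\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound is that of \cite{GB}: the scalar choice $P=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}\,I$ gives $\|T\|\le t$.

For the lower bounds, take $H^\circ$ with scalar constraints. Then $P$ is diagonal, so the iteration matrix of the ring is a direct summand of $T$ for every $P$. Theorem~\ref{thm:ring} with $\phi=t^n$ proves (a) if we choose an odd cycle. It also proves (d), since a sign-blind rule uses the same weights for the two problems in (\ref{eq:pair}).

For (b), choose a shortest cycle. The eigenvalue in Lemma~\ref{lem:slow} satisfies $|1-\theta+\theta\lambda|\ge1-\theta(1-t)$.

For (c), choose a shortest cycle again. As $g$ is even, the $2g$ eigenvalues $\lambda_j$ of the ring come in pairs $\pm\lambda$. Lemma~\ref{lem:cayley} and (\ref{eq:Z0}) give
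\[
\sum_j\frac{1+\lambda_j^2}{1-\lambda_j^2}=\sum_j\frac{1+\lambda_j}{1-\lambda_j}
=\frac{1+t^g}{1-t^g}\sum_{i=1}^g\Big(p_i+\frac1{p_i}\Big).
\]
The right side is at least $2g(1+t^g)/(1-t^g)$. The left side is at most $2g(1+\rho^2)/(1-\rho^2)$, where $\rho=\rho(T)$. Hence $\rho^2\ge t^g$.
\end{proof}

\begin{remark}
Grids and hypercubes have $g=4$. By (c), tuning the weights over such graphs can reduce the worst-case number of iterations per digit by at most a factor of two, for every $\kappa$. For large $\kappa$, (b) shows that it cannot reduce it at all.
\end{remark}

\section{Finite-Time Convergence beyond Trees}\label{sec:finite}

Remark~\ref{rem:four} shows that a cycle need not prevent finite-time convergence. We now determine when this is more than an isolated coincidence. Fix $G$ and any dimensions $n_{ij}\ge1$. Let $\mathcal F\subseteq\mathcal H$ consist of those $H$ for which $T(H,P)$ is nilpotent for some weights $P$.

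\begin{lemma}\label{lem:open}
If $G$ is bipartite, then $\mathcal F$ contains a nonempty open set. Diagonal weighting matrices suffice on this set.
\end{lemma}

\begin{proof}
The construction is given in Appendix~\ref{app:open}.
\end{proof}

\begin{theorem}\label{thm:finite}
For all dimensions $n_{ij}\ge1$, the following hold.
\begin{itemize}
\item[(a)] If $G$ is a tree, then $\mathcal F=\mathcal H$.
\item[(b)] If $G$ is bipartite and has a cycle, then both $\mathcal F$ and $\mathcal H\setminus\mathcal F$ have nonempty interior.
\item[(c)] If $G$ is not bipartite, then $\mathcal F$ lies in the zero set of a nonzero polynomial, and so has Lebesgue measure zero.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is \cite[Theorem~2]{ZKH}. It states that over a rooted tree of depth $d$, synchronous PDMM reaches $x^\star$ from any initialization within $2d+1$ iterations if the weights
\[
P_{ij}=A_{i|j}\Big(\Sigma_i+\sum_{l\in\mathcal N_i\setminus\{j\}}A_{i|l}^TP_{li}^{-1}A_{i|l}\Big)^{-1}A_{i|j}^T,
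\]
with $j$ the parent of $i$, are positive definite. They are so under Assumption~\ref{ass}.

If $T$ is nilpotent, then $\det Z=1$ and $\tr Z=2N$. For (c), Lemma~\ref{lem:cayley} shows that the rational function $\det Z_0-1$ of $H$ vanishes on $\mathcal F$. At the matrix $H^\circ$ of an odd cycle, $\det Z_0=(1+t^n)^2/(1-t^n)^2\ne1$. So this function is not identically zero.

For (b), by Lemma~\ref{lem:open} it remains to find an open set outside $\mathcal F$. In edge coordinates, $Z_0$ has two diagonal blocks for each edge $e$. Let $X_e$ and $Y_e$ be their symmetric parts. At $H^\circ$ they are equal and positive definite by (\ref{eq:Z0}), so they remain positive definite nearby. Expanding the squared Frobenius norm of $P_e^{1/2}X_e^{1/2}-P_e^{-1/2}Y_e^{1/2}$ gives
\[
\tr Z=\sum_e\tr(P_eX_e+P_e^{-1}Y_e)\ge2\sum_e\tr(X_e^{1/2}Y_e^{1/2}).
\]
The last sum is independent of $P$ and continuous in $H$. At $H^\circ$ the bound equals $\tr Z_0=2N+4nt^n/(1-t^n)$. Hence $\tr Z>2N$ for all $P$ and all $H$ in a neighbourhood of $H^\circ$.
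\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied the limits of fixed weights in synchronous PDMM for quadratic problems under Assumption~\ref{ass}. The Kalman recursion of \cite{ZKH} remains the best possible choice over odd rings with scalar constraints. Its finite-time guarantee holds for all problems only over trees, although other weights give finite-time convergence for an open set of problems over every bipartite graph. Over non-bipartite graphs, the best edge weights are no faster in the worst case than one scalar parameter.

We have not determined $\rho^\star_\theta(G,\kappa)$ for $\sqrt\kappa<52g$ when $G$ is bipartite or $\theta<1$. It would also be of interest to find the optimal weights for individual problems over rings with vector constraints.

\appendices

\section{Proof for Lemma~\ref{lem:poly}}\label{app:poly}

The first step is a phase-growth argument of the kind used for segments of stable polynomials \cite{Rantzer}. The second uses a conformal map, as in the gain margin problem \cite{KT}.

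We may assume $\phi\ne0$. Then $\tilde\chi-\chi=\sigma\lambda^n$ with $\sigma\ne0$. Define $\Phi=2(\chi+\tilde\chi)/(\sigma\lambda^n)$, so that
\begin{equation}
\Phi-2=\frac{4\chi}{\sigma\lambda^n},\qquad \Phi+2=\frac{4\tilde\chi}{\sigma\lambda^n}.\label{eq:Phi}
\end{equation}
Equation (\ref{eq:ratio}) gives $\Phi(1)=\phi+1/\phi$.

We claim that $\Phi(\lambda)\notin[-2,2]$ for $|\lambda|\ge r$. The endpoints are excluded by (\ref{eq:Phi}). Let $\lambda_1,\dots,\lambda_{2n}$ be the zeros of $\chi$. Since $\re(1-w)^{-1}>1/2$ for $|w|<1$,
\[
\re\frac{\lambda\Phi'(\lambda)}{\Phi(\lambda)-2}=\sum_{j=1}^{2n}\re\frac1{1-\lambda_j/\lambda}-n>0.
\]
The same inequality holds with $\Phi+2$ in the denominator. If $\Phi(\lambda)\in(-2,2)$, the first inequality gives $\re\lambda\Phi'(\lambda)<0$ and the second gives $\re\lambda\Phi'(\lambda)>0$. This proves the claim.

The map $h\mapsto h+1/h$ is biholomorphic from $\{0<|h|<1\}$ onto $\mathbb C\setminus[-2,2]$. So $\Phi=h+1/h$ for a function $h$ that is holomorphic near $\{|\lambda|\ge r\}$, with $|h|<1$ and $h(1)=\phi$. As $\Phi\sim4\lambda^n/\sigma$ at infinity, $\lambda^nh(\lambda)$ is bounded. The maximum principle yields $|\lambda^nh(\lambda)|\le r^n$. Setting $\lambda=1$ gives $|\phi|\le r^n$. \hfill$\square$

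\section{Proof for Proposition~\ref{prop:linear}}\label{app:linear}

Since $\phi\ne0$, all $\gamma_i$ are nonzero. Take $a=A^Tb$ with $b\in\mathbb R^{2n}$, and put $y=Ax^\star$. The KKT conditions give
\[
y=H(\delta+b),\qquad\Pi\delta=\delta,\qquad\Pi y=-y.
\]
Write $y=\Lambda b$, with $2\times2$ node blocks $\Lambda_{il}$.

We first show that $\Lambda_{il}$ is invertible for $i\ne l$. Let $b$ be supported at node $l$, and suppose that $y_i=0$. Then $\delta_i=0$. At a neighbour $j\ne l$ of $i$, the components of $y_j$ and $\delta_j$ on the shared edge vanish. As $y_j=H_j\delta_j$ and $\gamma_j\ne0$, this forces $\delta_j=y_j=0$. Continuing in both directions covers all nodes other than $l$, and hence all edges. So $y=\delta=0$ and $b=0$.

Let $\Gamma=(\Pi-S)^{-1}$ and $\hat C_i=A_iC_i$. The scheme has the correct limit, so
\[
\Lambda_{il}=\hat C_i\,\Gamma_{il}\,B_lA_l^T\qquad(i\ne l).
\]
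The three $2\times2$ factors $\hat C_i$, $\Gamma_{il}$ and $B_lA_l^T$ are therefore invertible. In particular $C$ is injective, and the estimates have rate $\rho(\Pi S)$.

Let $m_i\in\mathbb R^2$ be the part of $m$ at node $i$. The two rows of $(\lambda\Pi-S)m$ that belong to the edge $(i,i+1)$ are $L_i(\lambda)m_{i+1}-J_i(\lambda)m_i$, where
\begin{align*}
L_i(\lambda)&=\begin{bmatrix}\lambda&0\\-(S_{i+1})_{11}&-(S_{i+1})_{12}\end{bmatrix},\\
J_i(\lambda)&=\begin{bmatrix}(S_i)_{21}&(S_i)_{22}\\0&-\lambda\end{bmatrix}.
\end{align*}
For $l=i+2$ we have $L_i(1)\Gamma_{i+1,l}=J_i(1)\Gamma_{il}$. A left null vector of $L_i(1)$ would thus also annihilate $J_i(1)$, and $\Pi-S$ would be singular. So $L_i(1)$ is invertible, and
\[
M_i:=L_i(1)^{-1}J_i(1)=\hat C_{i+1}^{-1}\Lambda_{i+1,l}\Lambda_{il}^{-1}\hat C_i .
\]
Up to similarity, $M=M_n\cdots M_1$ is therefore independent of the scheme.

Let $\chi$ be the characteristic polynomial of $\Pi S$. Block elimination gives $\chi(1)=\pm\det(I-M)\prod_i\det L_i(1)$, with a sign that depends only on $n$. Replacing $\lambda=1$ by $\lambda=-1$ negates the first row of $L_i$ and the second row of $J_i$. It thus negates both $M_i$ and $\det L_i$. For odd $n$ we obtain
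\[
\frac{\chi(-1)}{\chi(1)}=-\frac{\det(I+M)}{\det(I-M)}.
\]
This ratio is the same for all schemes. PDMM with the Kalman weights is one of them, so the ratio equals $(1+\phi)^2/(1-\phi)^2$.

The determinant expansion in the proof of Theorem~\ref{thm:ring} holds for every block diagonal $S$. It shows that $\chi(-\lambda)-\chi(\lambda)$ is a constant multiple of $\lambda^n$. The result follows from Lemma~\ref{lem:poly} with $\tilde\chi(\lambda)=\chi(-\lambda)$. \hfill$\square$

\section{Proof for Lemma~\ref{lem:slow}}\label{app:slow}

If $P=I$, then $t$ is an eigenvalue. Otherwise put
\[
\omega_1=\frac1n\sum_ip_i,\quad\omega_2=\frac1n\sum_i\frac1{p_i},\quad s=\omega_1+\omega_2>2,
\]
and let $\zeta=\sqrt\kappa=(1+t)/(1-t)$. It suffices to find an eigenvalue $\zeta z$ of $Z_0\Omega$ with $\re z>1$. By Lemma~\ref{lem:cayley}, it equals $(1+\lambda)/(1-\lambda)$ for an eigenvalue $\lambda$ of $T$, and then
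\[
|1-\lambda|=\frac2{|\zeta z+1|}<\frac2{\zeta+1}=1-t.
\]

Firstly, we separate the two slow modes. Let $U=n^{-1/2}\diag(\mathbf 1,\mathbf 1)\in\mathbb R^{2n\times2}$ and $R=Z_0-\zeta UU^T$. The rows and columns of $K_+$ sum to $\zeta$, and those of $K_-$ sum to zero. Hence $RU=0$ and $U^TR=0$. Since $2t^n\le t^l+t^{n-l}\le1+t^n$, the entries of $K_+$ differ from their mean $\zeta/n$ by at most one. The entries of $K_-$ have modulus at most one. So all entries of $R$ have modulus at most one, and those of $R(\Omega R)^{l-1}$ have modulus at most $(\tr\Omega)^{l-1}=(ns)^{l-1}$.

Secondly, we reduce the eigenvalue problem to dimension two. Let $\re z>s/4$, so that $\zeta|z|>13ns$. The Neumann series for $(\zeta zI-R\Omega)^{-1}$ then converges. By the matrix determinant lemma, $\zeta z$ is an eigenvalue of $Z_0\Omega=R\Omega+\zeta UU^T\Omega$ if and only if
\begin{equation}
\det\big(zI-\diag(\omega_1,\omega_2)-E(z)\big)=0,\label{eq:two}
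\end{equation}
where
\[
E(z)=\sum_{l\ge1}(\zeta z)^{-l}\,U^T(\Omega-I)R(\Omega R)^{l-1}(\Omega-I)U .
\]
Here the two outer factors $\Omega$ were replaced by $\Omega-I$, using $U^TR=0$ and $RU=0$. By the Cauchy--Schwarz inequality, the squared $\ell_1$ norm of the first column of $(\Omega-I)U$ is
\[
\frac1n\Big(\sum_i|p_i-1|\Big)^2\le\omega_1\sum_i\frac{(p_i-1)^2}{p_i}=n\omega_1(s-2).
\]
For the second column the bound is $n\omega_2(s-2)$. Estimating the four entries of $E$ and taking the Frobenius norm gives
\begin{equation}
\|E(z)\|\le\frac{ns(s-2)}{\zeta|z|-ns}<\frac{s-2}{12}=:\eta.\label{eq:E}
\end{equation}

Finally, we locate a root of (\ref{eq:two}). Take the circle centred at $\max(\omega_1,\omega_2)\ge s/2$, with radius $\eta$ if $|\omega_1-\omega_2|\ge2\eta$ and with radius $3\eta$ otherwise. Both $\omega_1$ and $\omega_2$ are at distance at least $\eta$ from the circle. On the closed disc,
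\[
\re z\ge\frac s2-3\eta=\frac{s+2}4>\max\Big(1,\frac s4\Big).
\]
By (\ref{eq:E}), $zI-\diag(\omega_1,\omega_2)-\tau E(z)$ is invertible on the circle for all $\tau\in[0,1]$. By the argument principle, the number of zeros of its determinant in the disc does not depend on $\tau$. For $\tau=0$ the centre is a zero. So (\ref{eq:two}) has a root with $\re z>1$. \hfill$\square$

\section{Proof for Lemma~\ref{lem:open}}\label{app:open}

Following the idea of the nilpotent-Jacobian method \cite{Drew}, we look for one nilpotent matrix at which the weights control all free coefficients of the characteristic polynomial. We first construct it for a linearized model.

\subsection{A linearized model}

Consider a bipartite multigraph with $N$ edges and one coordinate per half-edge. A matrix is \emph{local} if it couples only half-edges at the same node. For local $S$, the matrix $\Pi S$ exchanges the two colour classes. Hence
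\[
\det(\lambda I-\Pi S)=\xi_S(\lambda^2)
\]
for a monic polynomial $\xi_S(\mu)$ of degree $N$.

For $w\in\mathbb R^N$, let $D(w)$ be diagonal with $w_e$ at both half-edges of $e$. We call a symmetric local matrix $S$ \emph{regular} if $\xi_S=\mu^N$ and the map from $w$ to the $N$ lower coefficients of $\xi_{S+D(w)}$ has a nonsingular Jacobian at $w=0$. For a half-edge $h$, let $\psi_{S,h}=\partial\xi_S/\partial S_{hh}$. This polynomial has degree less than $N$ and does not depend on $S_{hh}$.

We need one gluing identity. Let $S_1$ and $S_2$ be local on two disjoint trees, with chosen half-edges $h_1,h_2$ and associated polynomials $\xi_l,\psi_l$. Identify the nodes of $h_1$ and $h_2$, and add to $\diag(S_1,S_2)$ the entries $S_{h_1h_2}=S_{h_2h_1}=\sigma$. Expanding $\det(\lambda\Pi-S)$ in these two entries gives
\begin{equation}
\xi_S=\xi_1\xi_2-\sigma^2\psi_1\psi_2.\label{eq:glue}
\end{equation}

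\subsection{Regular matrices over trees}

We show by induction on $N\ge1$ that every rooted tree with $N$ edges has a regular matrix $S$ and a half-edge $h$ at the root with $\psi_{S,h}(0)\ne0$.

For a single edge, $S=\diag(\alpha,\beta)$ gives $\xi_S=\mu-\alpha\beta$. Take $\alpha=1$ at the leaf and $\beta=0$ at the root. Then $\xi_{S+D(w)}=\mu-w(1+w)$ and $\psi_{S,h}=-1$, as required.

Suppose that $N\ge2$ and the root has degree one. Take $(S_1,h_1)$ for the subtree rooted at its child. Glue on the remaining edge with $\sigma=1$, with entry $\alpha$ at the child and $\beta$ at the root. By (\ref{eq:glue}),
\[
\xi_S=(\mu-\alpha\beta)\xi_1+\beta\psi_1 .
\]
At $\alpha=\beta=0$ this equals $\mu^N$. The derivatives in the old weights span the polynomials of degree less than $N$ that vanish at zero. The derivative in the new weight and the derivative in $\beta$ both equal $\psi_1$, and $\psi_1(0)\ne0$. So both properties hold.

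Suppose now that the root has degree at least two. Split the tree at the root into two rooted trees with $N_1,N_2\ge1$ edges, and take $(S_l,h_l)$ for each. Replacing $S_2$ by $-S_2$ preserves regularity and negates $\psi_2$. We may therefore assume that $\tau=\psi_1(0)\psi_2(0)<0$. The polynomial $\nu^N+\tau$ has simple zeros. One of them is real if $N$ is odd, and two are real if $N$ is even. So it factors as $q_1^0q_2^0$, with coprime real monic factors of degrees $N_1$ and $N_2$.

Let $q_l$ be monic of degree $N_l$ and close to $q_l^0$, and let $b$ be close to zero. The coefficients of $b^{N_l}q_l(\mu/b)$ are polynomial in $b$, and at $b=0$ this polynomial is $\mu^{N_l}$. By regularity and the inverse function theorem, there is a smooth function $w_l(q_l,b)$ with $w_l(q_l,0)=0$ and
\[
\xi_{S_l+D(w_l)}(\mu)=b^{N_l}q_l(\mu/b).
\]
For $b>0$, glue the matrices $S_l+D(w_l)$ with $\sigma^2=b^N$. Then (\ref{eq:glue}) becomes
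\begin{equation}
b^{-N}\xi_S(b\nu)=q_1(\nu)q_2(\nu)-\psi_1(b\nu)\psi_2(b\nu),\label{eq:scaled}
\end{equation}
where $\psi_l$ now belongs to $S_l+D(w_l)$.

The right side of (\ref{eq:scaled}) is monic of degree $N$ and smooth in $(q_1,q_2,b)$, including at $b=0$. There it equals $q_1q_2-\tau$, which is $\nu^N$ at $(q_1^0,q_2^0)$. Its Jacobian in $(q_1,q_2)$ at this point is the Sylvester matrix of two coprime polynomials, and so is nonsingular. By the implicit function theorem, for every small $b>0$ there are $q_l$ near $q_l^0$ for which (\ref{eq:scaled}) equals $\nu^N$, still with a nonsingular Jacobian.

For fixed $b>0$, the map $q_l\mapsto w_l$ is a local diffeomorphism. The glued matrix is therefore regular. Moreover, (\ref{eq:glue}) gives $\psi_{S,h_1}(0)=\psi_1(0)\,b^{N_2}q_2(0)$, which is nonzero for small $b>0$. This completes the induction.

\subsection{Return to PDMM}

Replace each edge $(i,j)$ of $G$ by $n_{ij}$ parallel edges, one per constraint row. Choose a spanning tree of this bipartite multigraph. Detach one end of every other edge and make it a new leaf. The result is a tree with the same half-edges and the same $\Pi$. A matrix that is local for this tree is also local for the multigraph. Hence the multigraph has a regular matrix $S^0$.

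For symmetric local $S$ near $S^0$, small $w$ and small $\varepsilon>0$, put $H=I-2\varepsilon S$ and $P=I+2\varepsilon D(w)$. Both are positive definite, and (\ref{eq:T}) gives
\[
\varepsilon^{-1}T(H,P)=\Pi\,\big(S+D(w)\big)\big(I+\varepsilon(D(w)-S)\big)^{-1}.
\]
The factor after $\Pi$ is local. So the characteristic polynomial of the right side is monic of degree $N$ in $\lambda^2$. It is smooth in $(w,S,\varepsilon)$ near $(0,S^0,0)$, and at $\varepsilon=0$ it equals $\xi_{S+D(w)}(\lambda^2)$. By regularity and the implicit function theorem, some $w(S,\varepsilon)$ makes it equal to $\lambda^{2N}$ for all $(S,\varepsilon)$ near $(S^0,0)$. Fix a small $\varepsilon>0$. As $S$ ranges over a neighbourhood of $S^0$, the matrices $H$ fill an open subset of $\mathcal H$ that is contained in $\mathcal F$. \hfill$\square$

\end{document}
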